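# Adversarial Submodular Bandits on Paths: Tight Quasi-Polynomial Regret and the Power of a Dummy Element

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit maximization of monotone submodular functions over the source–sink paths of a directed acyclic graph with $n$ edges. Offline, this problem has a polynomial-time logarithmic approximation. We prove that under bandit feedback no ratio $n^{-o(1)}$ admits regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$, even with unlimited computation. We also determine the trade-off up to constant factors in the exponent. The minimax $n^{-\varepsilon}$-regret, maximized over horizons, is $n^{\Theta(\log(1/\varepsilon))}$, and at polylogarithmic ratios it is $n^{\Theta(\log\log n)}$. The obstruction is that every action must be a complete path. If the learner may stop early and pad its action with dummy elements, we give a polynomial-time algorithm with polynomial regret at ratio $\Omega(1/\log^{1+\delta}n)$, for every fixed $\delta>0$. For path constraints, this answers the question of Wan et al. (2023) on how the constraint governs regret.

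## 1 Introduction

In a submodular bandit, a learner repeatedly plays a feasible set and observes only its reward. An offline algorithm may evaluate any set, but the learner can evaluate only the sets it is allowed to play. The constraint therefore limits what can be learned.

Wan et al. (2023) overcame this limitation for partition matroids by building continuous extensions supported on feasible actions. They also treated sequential submodular maximization, after adding a *dummy element* with zero marginal gain. They asked how the constraint determines whether sublinear regret is possible, and conjectured that some matroids do not allow it. The question concerns regret bounds polynomial in the instance size, since one can always treat each feasible set as a separate arm. Wan and Zhang (2026) disproved the conjecture: every matroid allows polynomial regret at the offline ratio $1-1/e$.

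We show that the conjectured phenomenon does occur for another basic action set, the paths of a directed acyclic graph (DAG). Two facts would suggest otherwise. With linear rewards, paths can be learned efficiently from bandit feedback (Awerbuch and Kleinberg, 2004; Abernethy et al., 2008). With submodular rewards and unrestricted queries, they have a polynomial-time logarithmic approximation (arXiv:2612.31745). Nevertheless, with submodular rewards and bandit feedback, polynomial regret forces a polynomially small ratio.

We give an algorithm that matches this lower bound. We then show that a dummy element removes the obstruction.

**More related works.** Streeter and Golovin (2008) and Niazadeh et al. (2021) turn greedy algorithms into bandit algorithms by attaching a learner to each decision. Zhang et al. (2019) show that feasible queries cannot always estimate the multi-linear extension. That result rules out one method, whereas our lower bound applies to all algorithms. Quinn and Aggarwal (2026) treat matroids, knapsacks and other downward-closed families. They also use the reward of exploratory rounds to make regret independent of the horizon, a device we borrow.

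Offline, our problem is a case of submodular orienteering. The recursive greedy algorithm of Chekuri and Pál (2005) gives a logarithmic approximation in time $n^{O(\log n)}$. Rohwedder and Zenklusen (2026) obtain an $O(n^\varepsilon)$-approximation in time $n^{O(1/\varepsilon)}$. Rohwedder (2026) obtains a subpolynomial factor in polynomial time, and arXiv:2612.31745 obtains a logarithmic one. These works allow the evaluation of partial solutions. We know of no earlier result on the complexity of the problem when only complete paths can be evaluated.

### 1.1 Bandit Optimization Model

Let $G$ be a DAG with a source, a sink and an edge set $E$ of size $n$. A *path* is the edge set of a source–sink path. We assume that every edge lies on a path, and that paths have at most $k$ edges, where $2\le k\le n$.

An oblivious adversary fixes monotone submodular functions $f_1,\dots,f_T:2^E\to\mathbb R_+$ with $f_t(\emptyset)=0$ and $f_t(P)\le1$ for every path $P$. In round $t$ the learner plays $S_t$, and then receives and observes $f_t(S_t)$. We consider two action sets.

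- In the **path bandit**, $S_t$ must be a path.
- In the **prefix bandit**, $S_t$ may be any initial segment of a path. Equivalently, the learner may fill the remaining positions with dummy elements.

In both cases the $\alpha$-regret is
$$\mathcal R_\alpha(T)=\alpha\max_{\text{path }O}\sum_{t=1}^Tf_t(O)-\mathbb E\sum_{t=1}^Tf_t(S_t).$$
Let $\mathcal R^*_\alpha(n)$ be the supremum of the minimax $\alpha$-regret of the path bandit, over all horizons and all DAGs with at most $n$ edges.

### 1.2 Our Results

**Table 1.** Maximization over the paths of a DAG.

| Problem | Ratio | Guarantee | Reference |
|---|---|---|---|
| Path bandit, linear rewards | $1$ | regret $\widetilde O(\mathrm{poly}(n)\sqrt T)$ | Abernethy et al. (2008) |
| Offline, unrestricted queries | $\Omega(1/\log k)$ | polynomial time | arXiv:2612.31745 |
| Path bandit | $n^{-\varepsilon}$ | regret $n^{\Theta(\log(1/\varepsilon))}$ | Corollary 4.5 |
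| Path bandit | $(\ln n)^{-a}$, fixed $a>1$ | regret $n^{\Theta(\log\log n)}$ | Corollary 4.5 |
| Prefix bandit | $\Omega(1/\log^{1+\delta}k)$ | regret $n^{O(1/\delta)}$ | Theorem 5.2 |

Our contributions are the following.

- **A lower bound (Theorem 3.4).** In the path bandit, the $n^{-\varepsilon}$-regret can grow linearly for $n^{\Omega(\log(1/\varepsilon))}$ rounds. During these rounds the reward function is fixed and the feedback is noiseless.
- **A matching algorithm (Theorem 4.4).** Ratio $\Omega(k^{-\varepsilon}/\log k)$ is attainable with regret and time per round $n^{O(\log(2/\varepsilon))}$. In particular, the best known polynomial-time offline ratio $\Omega(1/\log k)$ is attainable with regret $n^{O(\log\log n)}$.
- **A separation (Theorem 5.2).** With a dummy element, polynomial regret and polynomial time suffice for a nearly logarithmic ratio.

## 2 Preliminary

We write $f(X\mid C)=f(X\cup C)-f(C)$ and $[b]=\{1,\dots,b\}$. For vectors, $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

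### 2.1 Priced Submodular Functions

Our hard instances are built recursively. A real parameter, the *price*, tells a subgraph how much its edges are worth in their surroundings.

**Definition 2.1.** A *priced function* is a map $f:2^E\times[0,\infty)\to\mathbb R_+$ with the following properties.

- **(P1)** For each $s$, the function $f(\cdot,s)$ is monotone and submodular, and $f(\emptyset,s)=0$.
- **(P2)** For $S\subseteq S'$, the difference $f(S',s)-f(S,s)$ is nondecreasing in $s$.
- **(P3)** For each $S$, the function $f(S,s)$ is nondecreasing and 1-Lipschitz in $s$, and is concave as a function of $s^2$.

**Definition 2.2.** Let $X\subseteq\mathbb R^d$ be convex and closed under $\wedge$ and $\vee$. A function $F$ on $2^E\times X$ is *jointly submodular* if it always satisfies
$$F(S,x)+F(S',x')\ge F(S\cup S',x\wedge x')+F(S\cap S',x\vee x').\tag{1}$$

This is lattice submodularity with the order on $X$ reversed. Partial minimization preserves such inequalities (Topkis, 1978). Balcan and Harvey (2011) also use minimization over hidden variables to build hard submodular functions.

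### 2.2 Local Learners

Both of our algorithms have a finite set of *decisions*, each with at most $n+2$ *options*. Let $M$ be the number of decision–option pairs. In each round, every decision $d$ has a distribution $p_d$ over its options. These distributions determine a random feasible *main action*, and a random feasible *probe* for each pair $(d,o)$.

> **Algorithm 1: LocalLearners$(\gamma)$**
>
> Set all weights $w_{d,o}$ to $1$. In each round:
> 1. Set $p_d(o)\propto w_{d,o}$ for every decision $d$.
> 2. With probability $1/2$, play the main action.
> 3. Otherwise choose a pair $(d,o)$ uniformly, play its probe, observe the reward $Y$, and multiply $w_{d,o}$ by $1+2M\gamma Y$.

The update is that of Cesa-Bianchi et al. (2007). For random sets $X,C$ drawn from the current distributions, define
$$\langle X\mid C\rangle=\sum_{t=1}^T\mathbb E f_t(X\mid C),\qquad \langle X\rangle=\langle X\mid\emptyset\rangle,$$
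where the $t$-th term uses the distributions of round $t$. Let $G(d,o)=\langle\text{probe of }(d,o)\rangle$. Let $G(d)$ be the same quantity when $o$ is drawn from $p_d$.

**Lemma 2.3.** Let $A$ be the expected total reward of Algorithm 1. Every pair $(d,o)$ satisfies
$$G(d,o)\le G(d)+\Delta,\qquad\text{where }\Delta=\frac{\ln(n+2)}\gamma+4M^2\gamma A.$$

The proof is in Appendix A.

## 3 A Lower Bound for the Path Bandit

We construct a function that equals exactly $1$ on almost every path, and is much larger on one hidden path. All proofs for this section are in Appendix B.

Let $C\ge48$ be a multiple of $16$, and let $h\ge1$. Set
$$b=2^{C+1},\qquad \eta=\frac1{64b^5},\qquad \theta=e^{-\eta Ch/8}.$$

### 3.1 The Graph

The *skeleton* has vertex layers $0,\dots,b$. Layers $0$ and $b$ have one vertex each, and every other layer has $b^2$ vertices. All arcs from each layer to the next are present.

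Let $G_0$ be a single edge. Obtain $G_j$ by replacing every arc of the skeleton with a copy of $G_{j-1}$. Then $G_h$ has at most $b^{5h}$ edges, and each of its paths has $b^h$ edges.

In every copy of the skeleton, independently *mark* one uniformly random vertex in each layer. Thus the two end vertices count as marked in that copy. The hidden path $O$ follows the marked vertices at every level.

A route through a skeleton has a *pattern* $\pi\in\{0,1\}^{\{0,\dots,b\}}$, which records the layers where it visits a marked vertex. Let $r(\pi)=\sum_{i=1}^{b-1}\pi_i$. An arc entering layer $i$ has *type* $(i,u,v)$, where the bits $u$ and $v$ indicate whether its tail and head are marked. There are at most $4b$ types. We call $(i,1,1)$ a *marked type*; exactly one arc has this type. The types used by pattern $\pi$ form the set
$$\tau(\pi)=\{(i,\pi_{i-1},\pi_i):i\in[b]\}.$$

### 3.2 Certificates That Avoid Marked Arcs

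A *window* $W=\{l,\dots,l'\}\subseteq[b-1]$ is an interval of $2D$ layers, where $D\in\{1,2,4,\dots,2^{C-1}\}$. The number $N$ of windows satisfies $Cb/2\le N\le Cb$.

For a window $W$ and a pattern $\pi$, we define a *certificate* $\kappa_W(\pi)\subseteq\tau(\pi)$. Let $i_-$ and $i_+$ be the first and last layers of $W$ at which $\pi$ equals $1$, if there are any. The certificate consists of the types of the following arcs of the route.

1. If $\pi$ vanishes on the right half of $W$, take the arcs entering the layers of that half.
2. If $\pi$ vanishes on the left half but not on the right half, take the arcs entering layers $l,\dots,i_-$.
3. Otherwise, take the arcs entering layers $l,\dots,i_-$ and the arcs leaving layers $i_+,\dots,l'$.

Let $\mathcal C$ list the distinct certificates of each window. Certificates of different windows count as different members.

**Lemma 3.1.** We have $|\mathcal C|\le b^4$. For every pattern $\pi$:

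- (i) exactly $N$ members of $\mathcal C$ are contained in $\tau(\pi)$;
- (ii) each marked type belongs to at most $r(\pi)$ of these $N$ members.

To see the purpose of the lemma, give each arc value $1$ and subtract $\eta$ for each certificate present. This function is submodular, and by (i) it is constant on routes. On average an arc loses at least $\eta C/2$. By (ii), however, the marginal value of a marked arc falls by at most $\eta r(\pi)$. A marked arc is therefore worth more than average unless the learner guesses $\Omega(C)$ marks, and the total reward reveals nothing about this.

Over $h$ levels the advantage compounds. This leaves room to give each edge of $O$ a guaranteed value far above the average, without changing any value that the learner is likely to observe.

### 3.3 The Reward Function

For a single edge $e$, let $f(S,s)=\omega(s)\mathbf 1[e\in S]$, where
$$\omega(s)=\begin{cases}s,&s\ge\theta,\\ (s^2+\theta^2)/(2\theta),&s\le\theta.\end{cases}$$
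Thus the edge is worth its price when the price is at least $\theta$, and it is always worth at least $\theta/2$.

Now consider a copy of $G_j$ with $j\ge1$. For a type $a$, let $E_a$ be the set of edges inside the arcs of type $a$.

- If $a$ is marked, let $f_a(S,s)$ be the function already defined for that copy of $G_{j-1}$, evaluated on $S\cap E_a$.
- Otherwise, let $f_a(S,s)=s\,\mathbf 1[S\cap E_a\ne\emptyset]$.

For $z\in[0,\eta]^{\mathcal C}$, define
$$c(z)=\sum_{\kappa\in\mathcal C}\left[\Big(|\kappa|-\frac34\Big)z_\kappa+\frac{z_\kappa^2}{4\eta}\right]-4b\Big(\sum_{\kappa\in\mathcal C}z_\kappa\Big)^2,$$
and put $V=b-N\eta/2-4bN^2\eta^2>0$. The function $f$ of this copy is defined in two steps:
$$g(S,s)=\min_{z\in[0,\eta]^{\mathcal C}}\left[s\,c(z)+\sum_af_a\Big(S,\ s\big(1-\textstyle\sum_{\kappa\ni a}z_\kappa\big)\Big)\right],\tag{2}$$
$$f(S,s)=\min_{0\le\sigma\le s}\left[\frac{g(S,\sigma)}V+s-\sigma\right].\tag{3}$$
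The variable $z_\kappa$ lowers the price of every type in $\kappa$. The quadratic terms of $c$ will ensure joint submodularity. Step (3) restores the Lipschitz bound, so the same constants work at every level.

**Lemma 3.2.** The function $f$ of every copy is a priced function.

Let $P$ be a path of $G_h$ and let $e\in P$. The edge $e$ lies in $h$ nested skeleton copies. Let $r(P,e)$ be the sum of $r(\pi)$ over the patterns of $P$ in these copies. Call $P$ *exceptional* if $r(P,e)\ge Ch/16$ for some $e\in P$.

**Lemma 3.3.** Let $f$ be the function of $G_h$, and let $\Gamma=(b/V)^h\theta/2$. Then:

- (i) $\Gamma\ge\frac12e^{\eta Ch/8}$, $\ f(O,1)\ge\Gamma$, and $f(S,1)\le\Gamma+1$ for every $S$;
- (ii) $f(P,1)=1$ for every path $P$ that is not exceptional;
- (iii) each fixed path is exceptional with probability at most $b^{-Ch/32}$.

**Theorem 3.4.** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Whenever $n\ge2$ and $1/\ln n\le\varepsilon\le\varepsilon_0$, there is a layered DAG with at most $n$ edges on which, for every $T$, every path-bandit algorithm has worst-case regret
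$$\mathcal R_{n^{-\varepsilon}}(T)\ge\frac12\,n^{-\varepsilon}\min\left\{T,\ n^{c_0\ln(1/\varepsilon)}\right\}.$$

Consequently, for all constants $B,\lambda>0$ there is an $\varepsilon>0$ for which $n^{-\varepsilon}$-regret $O(n^BT^{1-\lambda})$ is impossible. To see this, choose $\varepsilon$ with $\lambda c_0\ln(1/\varepsilon)>B+1$, and take $T=\lceil n^{c_0\ln(1/\varepsilon)}\rceil$.

## 4 A Matching Algorithm for the Path Bandit

Recursive greedy guesses a midpoint and recurses on both sides, creating $n^{O(\log k)}$ subproblems. We keep a much smaller family of subproblems, chosen without seeing any reward, and attach a learner to each. Proofs are in Appendix C.

From now on, $b\ge2$ and $m\ge1$ are integer parameters with $b^m\ge4$. We set $h=\lceil\log_bk\rceil$ and $H=b^h$. This section uses $b=2$, and Section 5 uses a larger $b$.

### 4.1 A Sparse Recursion Tree

Add a virtual edge $\bot$ entering the source and a virtual edge $\top$ leaving the sink. Both are ignored when a set is played or evaluated. Write $u\preceq v$ if $u=v$ or if $u$ precedes $v$ on some path. Let $[u,v]=\{z:u\preceq z\preceq v\}$.

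Draw a uniformly random *priority order* on these $n+2$ elements. For $z\in[u,v]$, set $\operatorname{rank}_{u,v}(z)=1$ if $z\in\{u,v\}$. Otherwise, let $\operatorname{rank}_{u,v}(z)$ be the position of $z$ in the priority order restricted to $[u,v]$.

We define a tree of depth $h$. The root has endpoints $(\bot,\top)$ and cost $1$. A node with endpoints $(u,v)$ has a child $(i,y,z)$ for every $i\in[b]$ and every $u\preceq y\preceq z\preceq v$, subject to $y=u$ when $i=1$ and $z=v$ when $i=b$. This child has endpoints $(y,z)$. Its cost is the parent's cost multiplied by $\operatorname{rank}_{u,v}(y)\operatorname{rank}_{u,v}(z)$. A node is *active* if its depth is less than $h$ and its cost is at most
$$\Lambda=(n+2)^{8(4m+5)}.$$
Every ancestor of an active node is active.

Consider a sequence $\bot=z_0\preceq z_1\preceq\dots\preceq z_H=\top$. A *block* is an index interval $[l,l+b^j]\subseteq[0,H]$ with $b^j\mid l$. The sequence maps blocks to nodes. The block $[0,H]$ maps to the root, and the $i$-th sub-block $[l,l']$ of a block maps to its child $(i,z_l,z_{l'})$. A block mapped to an active node *reaches* its $b-1$ interior division points. The *reached set* of the sequence is $Z=\{z_a:a\text{ is reached}\}$.

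**Lemma 4.1.**

- (i) There are at most $\Lambda^2(16b)^h$ active nodes.
- (ii) Fix a path $O$ and weights $w:O\to\mathbb R_+$. There is a random sequence, depending on the priority order, whose reached set satisfies
$$\mathbb E\,w(Z\cap O)\ge\frac1{16}e^{-4h/b^m}w(O).$$

The proof gives up a short stretch of $O$ around each division point. It replaces that stretch by the first element, in priority order, that lies between its ends. The logarithms of the resulting ranks telescope across scales. Random priorities and telescoping volume ratios are familiar from Cohen (1997) and Fakcharoenphol et al. (2004).

### 4.2 Learning with Complete Paths

Let $b=2$. Every active node $x$ with endpoints $(u,v)$ is a decision, whose options are the elements $z\in[u,v]$. Option $z$ determines two children, $L=(1,u,z)$ and $R=(2,z,v)$.

Each node $x$ has a random *segment* $S_x$ running from $u$ to $v$ and containing both. If $x$ is inactive, $S_x$ is an arbitrary fixed such segment. If $x$ is active, draw $z\sim p_x$ and set $S_x=S_L\cup S_R$.

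The *context* $C_x$ supplies the rest of the path:
$$C_{\rm root}=\emptyset,\qquad C_L=C_x\cup S_R,\qquad C_R=C_x\cup S_L.$$
All recursive samples are independent.

The algorithm **BanditPath** is Algorithm 1 with $\gamma=1/(8bHM^2)$. Its main action is $S_{\rm root}$, and the probe of $(x,z)$ is $C_x\cup S_L\cup S_R$. All of these are complete paths. Training a node with its ancestors' choices held fixed follows counterfactual regret minimization (Zinkevich et al., 2007). The two-sided contexts follow the local search analysis of Fisher et al. (1978).

For the analysis, fix the priority order and a sequence $z_0,\dots,z_H$, and identify blocks with their nodes. Let $Z_x$ consist of the elements $z_a$ at reached positions strictly inside block $x$. Define
$$U_x=\langle Z_x\mid C_x\rangle,\qquad v_x=\langle S_x\mid C_x\rangle.$$

**Lemma 4.2.** Every active block $x$, with sub-blocks $x_1,\dots,x_b$, satisfies
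$$\sum_iv_{x_i}\le v_x+b\Delta,\qquad U_x\le b(v_x+b\Delta)+\sum_iU_{x_i}.\tag{4}$$

**Lemma 4.3.** Let $b\ge2$ be arbitrary. Suppose Algorithm 1 runs with $\gamma=1/(8bHM^2)$ and main action $S_{\rm root}$. Suppose also that $M\le\overline M$ always holds, and that (4) holds for every priority order and every sequence. Then, for every $T$,
$$\mathcal R_\alpha(T)\le6b^2H^2\overline M^2\ln(n+2),\qquad\text{where }\alpha=\frac{e^{-4h/b^m}}{48bh}.$$

**Theorem 4.4.** Let $0<\varepsilon\le1$ and $m=\lceil\log_2(12/\varepsilon)\rceil$. For every $T$, BanditPath satisfies
$$\mathcal R_\alpha(T)\le n^{O(\log(2/\varepsilon))},\qquad\text{where }\alpha=\frac{k^{-\varepsilon}}{96\lceil\log_2k\rceil}.$$

**Corollary 4.5.** For all sufficiently large $n$ and all $\varepsilon$ with $2\ln\ln n/\ln n\le\varepsilon\le\varepsilon_0$,
$$\mathcal R^*_{n^{-\varepsilon}}(n)=n^{\Theta(\log(1/\varepsilon))}.$$
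For every fixed $a>1$, we also have $\mathcal R^*_{(\ln n)^{-a}}(n)=n^{\Theta(\log\log n)}$.

**About the computational complexity.** The algorithm stores only the active nodes and their children. Preprocessing and each round take $n^{O(\log(2/\varepsilon))}$ arithmetic operations. The horizon need not be known.

## 5 Polynomial Regret with a Dummy Element

The ratio in Lemma 4.3 is $\Omega(1/(bh))$ once $b^m\ge h$. Taking $b\approx\log^\delta k$ therefore makes $m$ constant and the tree polynomial in size. The learner must then choose $b-1$ division points without enumerating all their combinations. Observing prefixes lets it do so by dynamic programming, as in the offline recursion of Rohwedder and Zenklusen (2026).

Let $x$ be an active node with endpoints $(u,v)$. Create a decision $(x,i,z)$ for every $i\in[b]$ and $z\in[u,v]$, with $z=v$ when $i=b$. Its options are the elements $y$ for which $x'=(i,y,z)$ is a child of $x$. Set $S_{x,0,u}=\emptyset$. Drawing $y$ from the distribution of the decision, define
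$$S_{x,i,z}=S_{x,i-1,y}\cup S_{x'},\qquad S_x=S_{x,b,v}.$$
Inactive nodes again use fixed segments. Contexts now contain only earlier edges:
$$C_{\rm root}=\emptyset,\qquad C_{x'}=C_x\cup S_{x,i-1,y}.$$

The algorithm **BanditPrefix** is Algorithm 1 with $\gamma=1/(8bHM^2)$ and main action $S_{\rm root}$. The probe of option $y$ at decision $(x,i,z)$ is $C_x\cup S_{x,i-1,y}\cup S_{x'}$, which is a prefix ending in $z$.

**Lemma 5.1.** BanditPrefix satisfies (4).

**Theorem 5.2.** Let $0<\delta\le1$, $b=\max\{2,\lceil(\log_2k)^\delta\rceil\}$ and $m=\lceil1/\delta\rceil+2$. BanditPrefix uses $n^{O(1/\delta)}$ arithmetic operations per round. For every $T$, it satisfies
$$\mathcal R_\alpha(T)\le n^{O(1/\delta)},\qquad\text{where }\alpha=\Omega\big(1/\log^{1+\delta}k\big).$$

Both proofs are in Appendix D.

## 6 Conclusion

For paths in a DAG, requiring every query to be a feasible action turns a logarithmic approximation factor into a polynomial one. We determined the regret needed to improve that factor, up to constants in the exponent. We also showed that a dummy element restores efficient learning, although it does not change the optimum. Any general characterization of learnable constraints must therefore account for which partial solutions can be played.

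Two questions remain open. Can the prefix bandit attain ratio $\Omega(1/\log k)$ in polynomial time? Does the lower bound for complete paths hold already for coverage functions?

## A Technical Lemmas

**Lemma A.1.** Let $X$ be as in Definition 2.2.

- (i) If $X\subseteq\mathbb R$, joint submodularity is equivalent to submodularity in $S$ together with (P2).
- (ii) Let $f$ be a priced function, and let $p$ be a linear form with nonnegative coefficients that is positive on $X$. Then $f(S,p(x))-p(x)\ln p(x)$ is jointly submodular.
- (iii) If $\Psi(x)$ is smooth and its off-diagonal second derivatives are nonpositive on $X$, then $\Psi$ is jointly submodular.

*Proof.* Write $I=S\cap S'$ throughout.

(i) Suppose $s\le s'$. Property (P2) and submodularity give
$$f(S',s')-f(I,s')\ge f(S',s)-f(I,s)\ge f(S\cup S',s)-f(S,s),$$
which is (1). For the converse, apply (1) once with $s=s'$, and once with $S\subseteq S'$ and $s\le s'$.

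(ii) Let $\phi(S,s)=f(S,s)-s\ln s$. We first show that $\phi$ is concave in $s$. Fix $S$ and let $f'$ be the right derivative in $s$. By (P3), $0\le f'\le1$ and $f'(s)/s$ is nonincreasing. For $0<s<s'$, it follows that
$$f'(s')-f'(s)\le f'(s')(1-s/s')\le\ln(s'/s).$$
So the right derivative of $\phi$ is nonincreasing.

Now put $p_1=p(x)$, $p_2=p(x')$, $p_-=p(x\wedge x')$ and $p_+=p(x\vee x')$. Then $p_-\le p_1,p_2\le p_+$ and $p_-+p_+=p_1+p_2$. Concavity gives
$$\phi(I,p_1)+\phi(I,p_2)\ge\phi(I,p_-)+\phi(I,p_+).$$
Lowering both prices to $p_-$ by (P2), and then using submodularity, gives
$$[\phi(S,p_1)-\phi(I,p_1)]+[\phi(S',p_2)-\phi(I,p_2)]\ge\phi(S\cup S',p_-)-\phi(I,p_-).$$
The sum of these two inequalities is (1).

(iii) The vectors $y=x-x\wedge x'$ and $y'=x'-x\wedge x'$ are nonnegative and have disjoint supports. Hence $y^\top\nabla^2\Psi\,y'\le0$ on $X$. Integrate over the parallelogram with vertices $x\wedge x'$, $x$, $x'$ and $x\vee x'$, which lies in $X$. ∎

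**Proof of Lemma 2.3.** Fix $d$. Let $\hat g_{t,o}=2MY$ if $(d,o)$ is probed in round $t$, and let $\hat g_{t,o}=0$ otherwise. Compare the total weight of $d$ with the weight of $o$, using $y-y^2\le\ln(1+y)\le y$ for $y\ge0$. This gives
$$\sum_t\hat g_{t,o}\le\sum_t\sum_{o'}p_{t,d}(o')\hat g_{t,o'}+\frac{\ln(n+2)}\gamma+\gamma\sum_t\hat g_{t,o}^2.$$
Each pair is probed with probability $1/(2M)$, so the first two sums have expectations $G(d,o)$ and $G(d)$. For the same reason, $A\ge G(d,o)/(2M)$. Since $\hat g_{t,o}^2\le2M\hat g_{t,o}$, the last term has expectation at most $4M^2\gamma A$. ∎

## B Missing Proofs in Section 3

**Proof of Lemma 3.1.** For a window of length $2D$, the three cases produce at most $2$, $2D$ and $4D^2$ certificates. Since $D\le b/4$, their total is at most $b^2/2$. Hence $|\mathcal C|\le Cb^3/2\le b^4$.

(i) Suppose $\kappa_W(\pi')\subseteq\tau(\pi)$. In case 1, the certificate forces $\pi$ to vanish on the right half of $W$. In case 2, it forces $\pi$ to have the same $i_-$ as $\pi'$. In case 3, it forces the same $i_-$ and $i_+$. So $\pi$ falls in the same case as $\pi'$ and selects the same layers, which gives $\kappa_W(\pi)=\kappa_W(\pi')$. Each window therefore contributes exactly one certificate contained in $\tau(\pi)$.

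(ii) In cases 1 and 2, every selected arc has an unmarked endpoint. In case 3, a marked type $(i,1,1)$ can be selected only as the arc entering $l$ or the arc leaving $l'$.

If $i=l$, then $\pi$ equals $1$ somewhere in the right half $[i+D,i+2D-1]$. If $i=l'+1$, then $\pi$ equals $1$ somewhere in the left half $[i-2D,i-D-1]$. For fixed $i$, the side and the value of $D$ determine the window, and the corresponding ranges are pairwise disjoint subsets of $[b-1]$. So there are at most $r(\pi)$ such windows. ∎

**Proof of Lemma 3.2.** The derivative of $\omega$ is $\min\{1,s/\theta\}$. It lies in $[0,1]$, and its ratio to $s$ is nonincreasing. So the single-edge function is priced. The functions of unmarked types are also priced. Assume inductively that every $f_a$ is priced.

*Step 1: elementary properties of $g$.* We have $\sum_\kappa z_\kappa\le b^4\eta=1/(64b)$ and $|\kappa|\ge1$. Hence
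$$c(z)\ge\Big(\frac14-\frac1{16}\Big)\sum_\kappa z_\kappa\ge0.$$
For fixed $z$, the bracket in (2) is therefore nonnegative, monotone in $S$, nondecreasing in $s$ and concave in $s^2$. Taking a minimum preserves these properties. Taking $z=0$ gives $g(\emptyset,s)=0$. Since $z$ ranges over a compact set, $g$ is continuous in $s$.

*Step 2: $g$ is jointly submodular.* Let $\beta=1/(2b^4)=32b\eta$. For $s>0$, change variables to $q_\kappa=s(\beta-z_\kappa)$. The new domain is
$$X=\{(s,q):s>0,\ (\beta-\eta)s\le q_\kappa\le\beta s\text{ for all }\kappa\}.$$
It is convex and closed under $\wedge$ and $\vee$.

Let $d_a\le b^4$ be the number of certificates containing $a$. The price passed to $f_a$ is
$$p_a(s,q)=(1-\beta d_a)s+\sum_{\kappa\ni a}q_\kappa.$$
This linear form has coefficients in $[0,1]$, and $p_a\ge s/2$ on $X$. The bracket in (2) equals
$$\sum_a\big[f_a(S,p_a)-p_a\ln p_a\big]+\Psi(s,q),\qquad \Psi=s\,c(\beta\mathbf 1-q/s)+\sum_ap_a\ln p_a.$$
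The first sum is jointly submodular by Lemma A.1(ii). It remains to check the off-diagonal second derivatives of $\Psi$.

Every second derivative of $\sum_ap_a\ln p_a$ is at most $\sum_a1/p_a\le8b/s$. The Hessian of $c$ has entries $\mathbf 1[\kappa=\kappa']/(2\eta)-8b$. Writing $\tilde c=s\,c(\beta\mathbf 1-q/s)$, we obtain
$$\frac{\partial^2\tilde c}{\partial q_\kappa\,\partial q_{\kappa'}}=-\frac{8b}s\qquad(\kappa\ne\kappa'),$$
$$\frac{\partial^2\tilde c}{\partial s\,\partial q_\kappa}=-\frac1s\left(\frac{q_\kappa}{2\eta s}-8b\sum_{\kappa'}\frac{q_{\kappa'}}s\right)\le-\frac1s\left(\frac{\beta-\eta}{2\eta}-4b\right)\le-\frac{8b}s.$$
By Lemma A.1(iii), $\Psi$ is jointly submodular, and hence so is the whole bracket.

Now let $q$ and $q'$ attain the minima defining $g(S,s)$ and $g(S',s')$. Apply (1) to the bracket at these two points. The vectors $q\wedge q'$ and $q\vee q'$ are feasible at the prices $s\wedge s'$ and $s\vee s'$, respectively. This proves (1) for $g$ at positive prices, and continuity extends it to price $0$.

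*Step 3: $f$ is priced.* The set $\{(s,\sigma):0\le\sigma\le s\}$ is closed under $\wedge$ and $\vee$, and $s-\sigma$ is linear. The same argument with minimizers shows that $f$ is jointly submodular. By Lemma A.1(i), it is submodular in $S$ and satisfies (P2). Monotonicity in $S$ and $f(\emptyset,s)=0$ follow directly from (3).

Rewrite (3) as
$$f(S,s)=\min_{0\le\lambda\le1}\left[\frac{g(S,\lambda s)}V+(1-\lambda)s\right].$$
This shows that $f$ is nondecreasing in $s$ and concave in $s^2$. Finally, a minimizer $\sigma$ at price $s$ remains feasible at any $s'\ge s$. Hence $f(S,s')\le f(S,s)+s'-s$. ∎

**Proof of Lemma 3.3.** (i) Since $N\ge Cb/2$, we have $V\le b(1-\eta C/4)$. Thus $(b/V)^h\ge e^{\eta Ch/4}$, which gives the bound on $\Gamma$.

At price $0$, unmarked types contribute nothing, and each level divides by $V$. Therefore
$$f(S,0)=\frac{\theta\,|S\cap O|}{2V^h}.$$
Since $|O|=b^h$, property (P3) gives $f(O,1)\ge\Gamma$ and $f(S,1)\le\Gamma+1$.

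(ii) For a pattern $\pi$, define
$$\ell_\pi(z)=c(z)+\sum_{a\in\tau(\pi)}\Big(1-\sum_{\kappa\ni a}z_\kappa\Big).$$
Its partial derivatives are
$$\frac{\partial\ell_\pi}{\partial z_\kappa}=|\kappa\setminus\tau(\pi)|-\frac34+\frac{z_\kappa}{2\eta}-8b\sum_{\kappa'}z_{\kappa'},$$
and $0\le8b\sum_{\kappa'}z_{\kappa'}\le1/8$. Throughout the box, this derivative is negative if $\kappa\subseteq\tau(\pi)$ and positive otherwise. The minimizer is therefore $z^\pi_\kappa=\eta\mathbf 1[\kappa\subseteq\tau(\pi)]$. By Lemma 3.1(i),
$$\min_z\ell_\pi(z)=b-\frac{N\eta}2-4bN^2\eta^2=V\qquad\text{for every }\pi.\tag{5}$$

We first claim that $f(P,s)\ge s$ for every copy, every path $P$ through it and every $s$. For a single edge this is $\omega(s)\ge s$. Inductively, the bracket in (2) is at least $s\ell_\pi(z)\ge sV$, and then (3) gives the claim.

Now let $P$ be a path of $G_h$ that is not exceptional. We assign prices to the copies that $P$ enters through marked arcs at all higher levels. The top copy gets price $1$. Suppose a copy has price $s$ and $P$ has pattern $\pi$ there. Its child of marked type $a\in\tau(\pi)$ gets the price
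$$s\Big(1-\sum_{\kappa\ni a}z^\pi_\kappa\Big)\ge s\,(1-\eta\,r(\pi))\ge s\,e^{-2\eta\,r(\pi)},$$
where we used Lemma 3.1(ii). If a single edge $e$ receives a price, that price is therefore at least $e^{-2\eta\,r(P,e)}\ge\theta$.

We show by upward induction that $f(P,s)=s$ in each of these copies at its assigned price $s$. For a single edge this holds because $s\ge\theta$. For a larger copy, substitute $z^\pi$ into (2). Each marked type in $\tau(\pi)$ contributes exactly its price by induction, and each unmarked type in $\tau(\pi)$ does so by definition. All other types contribute $0$. By (5), $g(P,s)\le sV$, so $f(P,s)\le s$. The claim above gives equality, and in particular $f(P,1)=1$ in $G_h$.

(iii) Fix $P$ and $e\in P$, and let $R=Ch/16$. The count $r(P,e)$ is a sum of fewer than $bh$ independent indicators, each with mean $b^{-2}$. Since $C\ge48$,
$$\Pr[r(P,e)\ge R]\le\binom{bh}R b^{-2R}\le\Big(\frac{3h}{Rb}\Big)^R\le b^{-R}.$$
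A union bound over the $b^h$ edges of $P$ gives probability at most $b^{h-Ch/16}\le b^{-Ch/32}$. ∎

**Proof of Theorem 3.4.** Let $C$ be the largest multiple of $16$ with $b=2^{C+1}\le\varepsilon^{-1/6}$. Choose $\varepsilon_0$ small enough that $C\ge1280$. Then $C=\Theta(\ln(1/\varepsilon))$.

Set $h=\lfloor\ln n/(5\ln b)\rfloor$, so that $G_h$ has at most $n$ edges. Since $\ln n\ge1/\varepsilon\ge b^6$, we have $h\ge\ln n/(10\ln b)$. Using $\ln b\le C$, we obtain
$$\frac{\eta Ch}8\ge\frac{\ln n}{5120\,b^5}\ge\frac b{5120}\,\varepsilon\ln n\ge4\varepsilon\ln n.$$
Put $\alpha=n^{-\varepsilon}$. Since $\varepsilon\ln n\ge1$, Lemma 3.3(i) gives $\Gamma\ge n^{4\varepsilon}/2\ge4/\alpha$. By Lemma 3.3(iii), a fixed path is exceptional with probability at most $p=n^{-C/320}$.

Let $T_0=\min\{T,\lceil n^{C/640}\rceil\}$. Then $T_0p\le2n^{-2}\le\alpha/10$. The adversary uses the function $f(\cdot,1)/(\Gamma+1)$ in the first $T_0$ rounds, and the zero function afterwards. These are valid rewards by Lemmas 3.2 and 3.3(i).

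Fix the learner's randomness. Consider the first $T_0$ paths it would play if every observation were $1/(\Gamma+1)$. These paths do not depend on the marks. With probability at least $1-T_0p$, none of them is exceptional. In that event, Lemma 3.3(ii) shows that the actual run plays exactly these paths.

The expected reward is thus at most $T_0/(\Gamma+1)+\alpha T_0/10$. The path $O$ earns at least $T_0\Gamma/(\Gamma+1)$. Averaged over the marks, the regret is at least
$$T_0\left(\frac{\alpha\Gamma-1}{\Gamma+1}-\frac\alpha{10}\right)\ge T_0\left(\frac{3\alpha}5-\frac\alpha{10}\right)=\frac{\alpha T_0}2.$$
Some fixed choice of marks attains this bound. ∎

## C Missing Proofs in Section 4

**Proof of Lemma 4.1.** (i) For any endpoints $(u,v)$,
$$\sum_{z\in[u,v]}\operatorname{rank}_{u,v}(z)^{-2}\le2+\frac{\pi^2}6<4.$$
So the sum of $\text{cost}^{-2}$ over the nodes of depth $d$ is at most $(16b)^d$. At most $\Lambda^2(16b)^d$ of these nodes are active. Summing over $d<h$ proves the bound.

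(ii) We may assume $w(O)>0$. Choose edges $o_1\preceq\dots\preceq o_{2H}$ of $O$, using each edge $e$ at most $\lfloor4Hw(e)/w(O)\rfloor$ times. This is possible because these allowances sum to at least $4H-k\ge2H$. Set $o_p=\bot$ for $p\le0$ and $o_p=\top$ for $p>2H$. For $\rho\ge0$, define
$$I(p,\rho)=[o_{p-\lfloor\rho\rfloor},\,o_{p+\lfloor\rho\rfloor}],\qquad B(p,\rho)=\ln|I(p,\rho)|.$$
Then $B(p,\rho)$ is nondecreasing in $\rho$ and lies in $[0,\ln(n+2)]$.

*Step 1: the sequence.* For $0<a<H$, let $\operatorname{lev}(a)$ be the largest $j$ with $b^j\mid a$. Set $\operatorname{lev}(0)=\operatorname{lev}(H)=h$. The *gap* of an interior position $a$ is
$$[a-\rho_a,\,a+\rho_a],\qquad\rho_a=\lfloor b^{\operatorname{lev}(a)-2m-2}\rfloor.$$
Every other position in this gap has a lower level than $a$. Process the interior positions in decreasing order of level. A position *survives* unless it lies in the gap of a survivor of higher level.

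The gaps of distinct survivors are disjoint. Indeed, let $a\ne a'$ be survivors with $j=\operatorname{lev}(a)\le\operatorname{lev}(a')$. Then $|a-a'|$ is a positive multiple of $b^j$, and $\rho_a<b^j/2$. There are two cases.

- If $\rho_{a'}<b^j$, then $\rho_{a'}\le b^j/2$, so $\rho_a+\rho_{a'}<|a-a'|$.
- If $\rho_{a'}\ge b^j$, then $\rho_{a'}$ is a multiple of $b^j$. Since $a$ survives, $|a-a'|\ge\rho_{a'}+b^j>\rho_{a'}+\rho_a$.

Hence the survivors' gaps partition $\{1,\dots,H-1\}$.

Draw $\sigma$ uniformly from $\{0,\dots,H-1\}$, independently of the priorities. For each survivor $a$, assign to every position in its gap the first element of $I(a+\sigma,\rho_a)$ in priority order. Since the gaps are disjoint, this defines a sequence $\bot=z_0\preceq\dots\preceq z_H=\top$.

*Step 2: good positions.* Call a position $x$ *good* if $\operatorname{lev}(x)=0$ and
$$|x-a|\ge b^{\operatorname{lev}(a)-2m}\qquad\text{for all }a\in\{0,\dots,H\}\setminus\{x\}.\tag{6}$$
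A good position survives, and $z_x=o_{x+\sigma}$.

To count good positions, write $x$ with $h$ digits in base $b$. Divide digits $1,\dots,h-1$ into consecutive groups of $m$, ignoring an incomplete last group. Suppose that digit $0$ is nonzero, and that no group consists entirely of $0$'s or entirely of $(b-1)$'s. Any $2m$ consecutive digits contain a group. So for $2m\le j\le h$, the distance from $x$ to each multiple of $b^j$ is at least $b^{j-2m}$. For levels below $2m$, (6) is automatic. Thus $x$ is good, and the number of good positions is at least
$$\frac H2\,(1-2b^{-m})^h\ge\frac H2\,e^{-4h/b^m}.\tag{7}$$

Next let $x$ be good, and let $l\notin\{0,H\}$ be an endpoint of a block of length $b^j$ containing $x$, where $j\ge1$. We claim that $l$ survives. Otherwise it lies in the gap of a survivor $a$ of higher level, and
$$|x-l|\le b^j\le|l-a|\le\rho_a.$$
This gives $|x-a|\le2\rho_a$, contradicting (6).

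*Step 3: the cost of reaching a good position.* Fix a good $x$, and let $Q_x$ be the cost of the block of length $b$ containing it. For each $j=1,\dots,h-1$, the product $Q_x$ has two factors. They are the ranks of the endpoints of the length-$b^j$ block containing $x$, taken within its parent block $[l,l']$. An endpoint equal to $l$ or $l'$ contributes $1$. Any other endpoint $a$ is a survivor of level $j$.

For such an $a$, we claim that
$$[z_l,z_{l'}]\subseteq I(a+\sigma,\,b^{j+2m+3}).\tag{8}$$
If $l>0$, then $l$ survives, and (6) gives $\rho_l\le|x-l|\le b^{j+1}$. Hence $z_l\succeq o_{a+\sigma-2b^{j+1}}$. If $l=0$, then (6) gives $b^{h-2m}\le b^{j+1}$. The radius in (8) is then at least $4H$, so that interval starts at $\bot$. The right endpoint is symmetric, which proves (8).

For nonempty sets $Y\subseteq Y'$, the first element of $Y$ in a random order has expected position $(|Y'|+1)/(|Y|+1)\le|Y'|/|Y|$ in $Y'$. By (8) and Jensen's inequality,
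$$\mathbb E\big[\ln\operatorname{rank}_{z_l,z_{l'}}(z_a)\,\big|\,\sigma\big]\le B(a+\sigma,b^{j+2m+3})-B(a+\sigma,b^{j-2m-2}).$$
The right side is nonnegative. Also, $a+\sigma$ lies in $\{1,\dots,2H\}$ and takes each value with probability at most $1/H$. Therefore
$$\mathbb E\ln Q_x\le\frac2H\sum_{p=1}^{2H}\sum_{j=1}^{h-1}\Big[B(p,b^{j+2m+3})-B(p,b^{j-2m-2})\Big]\le4(4m+5)\ln(n+2),$$
because each inner sum telescopes to at most $(4m+5)\ln(n+2)$.

By Markov's inequality, $Q_x\le\Lambda$ with probability at least $1/2$, and in that case $x$ is reached. By (7), the expected number of reached good positions is at least $\frac H4e^{-4h/b^m}$. An edge $e$ accounts for at most $4Hw(e)/w(O)$ of them, which proves (ii). ∎

**Proof of Lemma 4.2.** Let $z$ be the element at the midpoint of $x$, and let $L,R$ be the corresponding children. Put $v^*=\langle S_L\cup S_R\mid C_x\rangle$. Subtracting $\langle C_x\rangle$ from both sides of Lemma 2.3 gives $v^*\le v_x+\Delta$.

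By submodularity,
$$v_L+v_R=\langle S_L\mid C_x\cup S_R\rangle+\langle S_R\mid C_x\cup S_L\rangle\le v^*.$$
We also have $Z_x=Z_L\cup\{z\}\cup Z_R$ and $z\in S_L$. Monotonicity and submodularity give
$$U_x\le v^*+\langle Z_L\cup Z_R\mid C_x\cup S_L\cup S_R\rangle\le v^*+U_L+U_R.$$
Both inequalities in (4) follow. ∎

**Proof of Lemma 4.3.** Put $F=\sum_tf_t$, and let $O$ maximize $F$ over paths. For $e\in O$, let $w(e)$ be its marginal value under $F$ given the earlier edges of $O$. Then $w(O)=F(O)$. By monotonicity and submodularity, $F(Z)\ge w(Z\cap O)$ for every $Z$.

Condition on the priority order and on the sequence from Lemma 4.1. There are at most $H$ active blocks. By the first inequality in (4), the values $v_x$ of the active blocks at any one depth sum to at most $v_{\rm root}+bH\Delta$. Inactive blocks have $U_x=0$. Iterating the second inequality gives
$$F(Z)=U_{\rm root}\le bh\,(v_{\rm root}+2bH\Delta).$$
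The main action is played with probability $1/2$, so $v_{\rm root}\le2A$. The choice of $\gamma$ gives $2bH\Delta=A+16b^2H^2M^2\ln(n+2)$. Hence
$$F(Z)\le bh\big(3A+16b^2H^2\overline M^2\ln(n+2)\big).$$
Take expectations, apply Lemma 4.1(ii), and divide by $3bh$. ∎

**Proof of Theorem 4.4.** We have $H<2k$, and Lemma 4.1(i) gives
$$M\le(n+2)\Lambda^2\,32^h=n^{O(m)}.$$
Since $h\le3\ln k$ and $2^m\ge12/\varepsilon$, we also have $e^{-4h/2^m}\ge k^{-\varepsilon}$. Apply Lemmas 4.2 and 4.3. ∎

**Proof of Corollary 4.5.** The lower bounds follow from Theorem 3.4, whose proof gives regret at least $\frac12n^{C/640-\varepsilon}$ with $C\ge1280$ and $C=\Theta(\ln(1/\varepsilon))$. For the second statement, take $\varepsilon=a\ln\ln n/\ln n$.

For the first upper bound, apply Theorem 4.4 with parameter $\varepsilon/3$. Its ratio is at least $n^{-\varepsilon}$ for large $n$, because
$$n^{2\varepsilon/3}\ge(\ln n)^{4/3}\ge96\lceil\log_2n\rceil.$$
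For the second upper bound, apply it with parameter $1/\ln n$, which gives ratio $\Omega(1/\log n)$. ∎

## D Missing Proofs in Section 5

**Proof of Lemma 5.1.** Let $y_0=u,y_1,\dots,y_b=v$ be the elements at the division points of $x$, so that $x_i=(i,y_{i-1},y_i)$. Put $\mu_i=\langle S_{x,i,y_i}\mid C_x\rangle$. Then $\mu_0=0$ and $\mu_b=v_x$.

The probe of option $y_{i-1}$ at decision $(x,i,y_i)$ has cumulative value $\langle C_x\rangle+\mu_{i-1}+v_{x_i}$. Lemma 2.3 therefore gives
$$\mu_{i-1}+v_{x_i}\le\mu_i+\Delta.$$
Summing over $i$ proves the first inequality in (4). Since every $v_{x_i}$ is nonnegative, we also get $\mu_i\le v_x+b\Delta$ for all $i$.

For $1\le i<b$, the segment $S_{x,i,y_i}$ contains $y_i$. Hence
$$Z_x\subseteq\bigcup_{i=1}^b\big(S_{x,i-1,y_{i-1}}\cup Z_{x_i}\big).$$
By subadditivity and the definition of $C_{x_i}$,
$$U_x\le\sum_{i=1}^b(\mu_{i-1}+U_{x_i})\le b(v_x+b\Delta)+\sum_{i=1}^bU_{x_i}.\qquad∎$$

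**Proof of Theorem 5.2.** We have $b^m\ge4\log_2k\ge\max\{4,h\}$. By Lemmas 5.1 and 4.3, the ratio is at least
$$\frac{e^{-4}}{48bh}=\Omega\big(1/\log^{1+\delta}k\big).$$
Moreover, $b\le k$, $H\le k^2$ and $(16b)^h\le H^5$. Lemma 4.1(i) gives
$$M\le b(n+2)^2\Lambda^2H^5=n^{O(1/\delta)},$$
and the regret bound follows from Lemma 4.3.

The active nodes can be generated from the root in time polynomial in $M$ and $n$. Sampling a segment visits $O(H)$ nodes, and sampling a context requires at most $h$ segments. Each round therefore takes $n^{O(1/\delta)}$ arithmetic operations. ∎
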